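\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{Graph-Dependent Effective Sample Size:\\ Minimax Rates for Every Single-Pass Communication Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to logarithmic terms, the minimax Test Error of high-dimensional convex learning under every single-pass communication pattern. A pattern is a directed acyclic graph recording who hears from whom and where each sample is read. It can describe a directed, time-varying or asynchronous network, or one in which each agent speaks only once. We give each vertex $v$ an effective sample size $N_v$, defined by an explicit max--min formula, and show that the minimax rates are the centralised rates for $N_v$ samples: $1/\sqrt{N_v}$ for Lipschitz losses, and $1/N_v$ for smooth losses with a common minimiser. The lower bounds allow arbitrary local computation and arbitrary messages of polynomial length. The upper bounds are attained at all vertices at once by a protocol that is told nothing about the network. As consequences, a grid reaches the centralised rate with one transmission per agent, an aggregation tree is worth no more than its longest branch, and, for streaming data, every sequence of strongly connected graphs is as good as the complete graph.
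\end{abstract}

\section{Introduction}

A learner who sees $N$ independent samples can drive the excess risk of a convex Lipschitz loss down to order $1/\sqrt N$. One pass of stochastic subgradient descent (SGD) achieves this rate, and in the worst case nothing does better. In the centralised setting, the number of samples is therefore the only resource that matters statistically.

When the samples are spread over a network, their value depends on how information moves. Suppose that each of $n$ agents owns $m$ samples. The agents can hand a model from one to the next, which reproduces centralised SGD with few messages but takes $n$ rounds. They can average locally trained models in one round, which is known to work under strong regularity assumptions \citep{ZDW13}. They can also exchange models with their neighbours at every step. \citet{RR18} studied the statistical performance of this last scheme, Distributed SGD. With the step size and stopping time tuned to the spectral gap $1-\sigma_2(P)$ of the gossip matrix, they obtained the rate $\widetilde O(1/\sqrt{nm})$ for smooth losses after about $nm/(1-\sigma_2(P))$ iterations, and the rate $\widetilde O((nm)^{-1/3})$ for non-smooth losses. Their bounds suggest that sparser communication must be paid for with more time. They asked what can be saved by combining the statistical similarity of the datasets with mini-batching, acceleration and sparsified communication, and whether a scheme can find the network parameters by itself.

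Later work has refined the analysis of Distributed SGD \citep{RR19,VHJ22,LB24,TKS26} and found optimal methods for particular architectures. These include a server with clients \citep{LLMY15,WBSS21}, workers with given computation and communication times \citep{TR24}, and the worst network with a given spectral gap \citep{Scaman18,KBGF24,KAK26}. A framework covering all architectures was introduced by \citet{WWSMS18}, who represent a parallel algorithm by a directed acyclic graph. For proximal oracles and Lipschitz losses they proved the lower bound $\Omega(1/D+1/\sqrt N)$ on every graph of depth $D$ and size $N$. This bound is attained on some graphs and is loose on others. We know of no earlier result that identifies the rate for a general graph once agents can do more than evaluate one subgradient per sample.

\subsection{Contributions}

We fix an arbitrary communication pattern and ask for the smallest worst-case Test Error that any protocol can achieve on it. The answer is a single combinatorial quantity. Follow a directed path through the pattern and cut it into segments. Charge each segment the square root of the number of samples that can be consulted between its two ends. Take the cheapest way of cutting the path, and then the path for which this cost is largest. The square of the result is the \emph{effective sample size}. Our results are as follows.

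\begin{enumerate}
\item \textbf{Minimax rates for every single-pass pattern.} Up to logarithmic terms, a vertex learns as well as a centralised learner holding its effective sample size, and no better (Theorems~\ref{thm:smooth} and~\ref{thm:lip}). The upper bounds do not depend on the dimension. The lower bounds make no linear-span or oracle assumption, and they also hold when samples are read many times.
\item \textbf{Adaptation to the network.} One protocol attains these rates at all vertices without knowing the pattern, the number of agents or the time horizon. Its messages contain polynomially many vectors. If the pattern and the output vertex are known, logarithmically many vectors suffice, and each sample is used in at most two gradient or proximal evaluations.
\item \textbf{Communication against time.}
\begin{enumerate}
\item \textbf{One transmission per agent.} A single sweep across a grid reaches the rate $\widetilde O(1/\sqrt{nm})$ in $2\sqrt n-1$ rounds. Up to logarithmic terms, no protocol is faster, even with all-to-all communication in every round. An aggregation tree of the same size and depth only reaches $(m\sqrt n)^{-1/2}$.
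\item \textbf{Changing networks.} If the graph is replaced in every round by an arbitrary strongly connected directed graph, then $n$ rounds suffice for the rate $\widetilde O(1/\sqrt{nm})$ at every agent. No spectral quantity enters the bound.
\end{enumerate}
\end{enumerate}

Both sides of the proof use the sequence of batch sizes $1,4,1,16,1,4,1,64,\dots$, in which the $s$-th entry is the square of the largest power of two dividing $s$. We show that these batches are enough to run an accelerated method at nearly full speed. We also build a learning problem that cannot be solved unless such batches can be collected one after another. The effective sample size measures how much of the sequence fits into the pattern.

Several ingredients come from earlier work. Our gradient estimator is a tree-based variance reduction scheme, as in \citet{ZXG18} and \citet{AFKT21}. We obtain acceleration from averaging and optimism, following \citet{Cut19} and \citet{JRGS20}, and we pull iterates towards earlier anchors as in \citet{AZ17}. The step added here is to apply both the averaging and the momentum on all dyadic time scales, so that the losses from different scales add rather than multiply. Chain-shaped hard instances for distributed problems appear in \citet{AS15} and, with randomly placed links, in \citet{LLMY15}. We encode the links with nearly orthogonal vectors, in the manner of \citet{Fel16}, and use the pointer-jumping argument of \citet{VW09}.

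Section~\ref{sec:model} defines the model and the effective sample size. Section~\ref{sec:alg} describes the algorithm. Section~\ref{sec:results} states the main results, and Section~\ref{sec:bounds} the bounds from which they follow. Section~\ref{sec:conc} concludes. The proofs are in the appendices.

\section{Multi-Agent Learning}
\label{sec:model}

Let $Z_1,\dots,Z_N$ be independent copies of a random element $Z$ of $\mathcal Z$ with unknown distribution, and let $\ell:\R^d\times\mathcal Z\to\R$ be a known loss. We assume that the Test Risk $r(x):=\E\,\ell(x,Z)$ is finite and has a minimiser $x^\star$ with $\|x^\star\|\le G$, where $\|\cdot\|$ is the Euclidean norm. The Test Error of a model $X$ is $\E\,r(X)-r(x^\star)$. We write $[k]=\{1,\dots,k\}$.

\begin{definition}[Patterns and protocols]
A \emph{pattern} is a finite directed acyclic graph $(V,E)$, whose vertices are called \emph{events}, together with a subset of $[N]$ for each event, indexing the samples that it can read. The pattern is \emph{single-pass} if these subsets are disjoint.

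In a \emph{protocol}, each event $w$ computes a model $X_w\in\R^d$ and a message, which is delivered to all its out-neighbours. Both are arbitrary measurable functions of the samples of $w$, the messages of its in-neighbours, and a shared random seed independent of the data. In a \emph{$B$-bit protocol}, the messages belong to $\{0,1\}^B$.
\end{definition}

An event represents an agent at one moment, and the agent's memory is an edge to its next event. Events may read different numbers of samples, or none. The pattern does not depend on the data.

Write $u\preceq w$ if $u=w$ or there is a directed path from $u$ to $w$, and $u\prec w$ if moreover $u\ne w$. The \emph{interval} $[u,w]$ is the set of events $w'$ with $u\preceq w'\preceq w$. Let $M(u,w)$ be the number of distinct samples read by these events. These are the samples that can answer a question asked at $u$ in time for the answer to reach $w$.

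\begin{definition}[Effective sample size]
For a directed path $\gamma=(w_1,\dots,w_p)$, let
\[
h(\gamma):=\min_{0=i_0<i_1<\dots<i_k=p}\ \sum_{j=1}^k\sqrt{M(w_{i_{j-1}+1},w_{i_j})},
\]
where the minimum is over all partitions of $\gamma$ into any number of consecutive segments. The \emph{effective sample size} of an event $v$ is
\[
N_v:=\max\{h(\gamma)^2:\ \gamma\text{ is a directed path ending at }v\}.
\]
\end{definition}

We only consider events $v$ such that some $w\preceq v$ reads a sample, so that $N_v\ge1$. The partition into one segment shows that $N_v$ is at most the number of samples read by the events $w\preceq v$. The partition into single events shows that
\begin{equation}
\label{eq:depth}
N_v\le mt^2\quad\text{if every event reads at most $m$ samples and every path has at most $t$ events.}
\end{equation}

\begin{remark}[Standard architectures]
One-shot averaging is a star directed towards its centre, and centralised SGD is a path. Running $n$ agents for $t$ rounds gives the events $(i,\tau)\in[n]\times[t]$, with an edge from $(i,\tau)$ to $(j,\tau+1)$ whenever $i=j$ or $(i,j)$ is an edge of the communication graph in round $\tau$. We call this a \emph{connected dynamic network} if each of these graphs is strongly connected, following the model of \citet{KLO10}. It is single-pass if agents use fresh samples in each round. If agents keep their datasets throughout, as in \citet{RR18}, our lower bounds apply directly, and our upper bounds apply once each sample is assigned to one round.
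\end{remark}

\section{Dyadic Accelerated Gradient Descent}
\label{sec:alg}

We first describe the method as a sequential algorithm that consumes batches of fresh samples. It runs in epochs $J=1,2,\dots$. The first epoch starts from the origin, and each later epoch starts from the output of the previous one. The current model is the output of the last completed epoch, or the origin if there is none.

Epoch $J$ uses a step size $\eta$ and a smooth surrogate $f$ for the loss, both specified in Section~\ref{sec:results}. Let $T=2^J$ and $W=(T-1)/(16J)$. For $s\ge1$, let $2^{\nu(s)}$ be the largest power of two dividing $s$, and let $s^-=s-2^{\nu(s)}$. Set $\nu(0)=J$. A \emph{block} is a subset of $\{0,\dots,T-1\}$ of the form $\{a2^j,\dots,(a+1)2^j-1\}$, with integers $a,j\ge0$. The binary expansion of $s$ partitions $\{0,\dots,s-1\}$ into blocks of decreasing sizes, and we call this collection $\mathcal P(s)$.

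For $s=0,\dots,T-1$, let $\mathcal B_s$ be a batch of $4^{\nu(s)}$ fresh samples. Given the starting point $x_0$, set $g_0=4^{-J}\sum_{Z\in\mathcal B_0}\nabla f(x_0,Z)$. Writing $g(I)=\sum_{i\in I\setminus\{0\}}g_i$, compute for $s=1,\dots,T-1$
\begin{align}
y_s&=-\eta\Big(4Jg_{s-1}+\sum_{I\in\mathcal P(s)}(J-\log_2|I|)\,g(I)\Big),\label{eq:y}\\
x_s&=\frac{y_s+W\sum_{j=0}^{\nu(s)}x_{s-2^j}}{1+W(\nu(s)+1)},\label{eq:x}\\
g_s&=g_{s^-}+4^{-\nu(s)}\sum_{Z\in\mathcal B_s}\big(\nabla f(x_s,Z)-\nabla f(x_{s^-},Z)\big).\label{eq:g}
\end{align}
The output of the epoch is $\widehat x=\frac1{T-1}\sum_{s=1}^{T-1}x_s$.

Between two batches, the \emph{state} of the algorithm consists of a counter and $O(J)$ vectors. These are the values of $x$ and $g$ at the latest multiple of $2^j$ for each $j$, the sums $g(I)$ for $I\in\mathcal P(s)$, and the running sum of the iterates. The state determines the points at which the next batch is evaluated. The \emph{reply} of a sample to a state is the corresponding summand in $g_0$ or in \eqref{eq:g}. Let $k_1,k_2,\dots$ list the batch sizes of all epochs in order.

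To run the method on a single-pass pattern, first \emph{expand} the pattern. An event with $k\ge2$ samples is replaced by a directed path of $k$ events with one sample each. Incoming edges enter the first of these, and outgoing edges leave the last, which keeps the name of the original event. An event can simulate its own path, so a protocol for the expanded pattern is also a protocol for the original one.

We say that the intervals $[u_1,v_1],\dots,[u_S,v_S]$ are \emph{in series before $v$} if
\[
u_1\preceq v_1\preceq u_2\preceq v_2\preceq\dots\preceq u_S\preceq v_S\preceq v .
\]
They are \emph{strictly} in series if also $v_s\ne u_{s+1}$ for all $s$. In that case they are disjoint, by acyclicity.

\paragraph{Planned protocol.} Suppose that we know intervals strictly in series before $v$ with $M(u_s,v_s)\ge k_s$. The state is forwarded from $u_s$ to all of $[u_s,v_s]$, where $k_s$ chosen samples compute their replies. Each event of the interval other than $v_s$ names one out-neighbour in the interval as its parent, and the replies are summed along the resulting tree. Event $v_s$ updates the state and sends it along a directed path to $u_{s+1}$, or finally to $v$. Each message contains one state and at most one partial sum.

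\paragraph{Adaptive protocol.} Here the events have distinct labels and know nothing else about the pattern. Add a fictitious event $\bot$ that precedes all others and holds the initial state. Each event $w$ does the following.
\begin{enumerate}
\item If it has a sample, it computes the reply of that sample to the state of every $u\prec w$.
\item For every $u\prec w$ it forms a candidate state. If the events $w'$ with $u\prec w'\preceq w$ hold enough samples for the next batch of the state of $u$, the candidate is that state advanced by one batch, using the samples with the smallest labels. Otherwise the candidate is the state of $u$.
\item It adopts a candidate that has completed the most batches, breaking ties by label, and outputs the current model of that state.
\item It sends its label, the labels of its in-neighbours, its replies and its state, together with the same record for each of its ancestors.
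\end{enumerate}
Each message contains $O((|V|+N)^2)$ vectors.

\begin{remark}[Finite precision]
\label{rem:bits}
Consider either the Lipschitz case with $L=G=1$, or the smooth case with a common minimiser and $\beta=G=1$. For some $p$ polynomial in $|V|+N$, both protocols perform at most $p$ operations, in an order that does not depend on the data. Each operation is a linear combination with coefficients bounded by $p$, or an evaluation of $\nabla f(\cdot,Z)$, which is $p$-Lipschitz and has norm at most one at the origin. Hence all norms, and the amplification of rounding errors, are at most exponential in a polynomial of $p$. Rounding to $\mathrm{poly}(|V|+N)+O(\log d)$ bits per coordinate therefore preserves the bounds below, and gives a $B$-bit protocol with $B$ polynomial in $d$, $|V|$ and $N$.
\end{remark}

\section{Results}
\label{sec:results}

Throughout, $C$ and $c$ are positive absolute constants. The symbols $\widetilde O$, $\widetilde\Theta$ and $\simeq$ hide constants and powers of $\log(2N|V|)$. The lower bounds assume that the dimension satisfies
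\begin{equation}
\label{eq:dim}
d\ \ge\ C\,N_v^3\,\log^5(2N_v|V|)\,\log(2B).
\end{equation}
The dependence on $B$ is logarithmic. So once $d$ exceeds a polynomial in $|V|+N$, the lower bounds apply to the protocols of Remark~\ref{rem:bits}, and the upper and lower bounds refer to the same model. Some limit on $B$ is needed, since otherwise the agents could forward their data.

\subsection{Smooth Losses}

For smooth losses, epoch $J$ uses $f=\ell$ and $\eta=\min\{\frac{T-1}{500J^4\beta},\frac{G}{J^2\sigma}\}$, where the second entry is infinite if $\sigma=0$.

\begin{theorem}[Test Error bounds for convex and smooth losses]
\label{thm:smooth}
Consider losses such that $\ell(\cdot,z)$ is convex with $\beta$-Lipschitz gradient for every $z$, and distributions with $\|x^\star\|\le G$ and $\E\|\nabla\ell(x^\star,Z)\|^2\le\sigma^2$.
\begin{enumerate}
\item[(a)] On every single-pass pattern, the adaptive protocol yields, for every event $v$,
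\[
\E\,r(X_v)-r(x^\star)\le C\,\frac{\beta G^2\log^6(2N_v)}{N_v}+C\,\frac{\sigma G\log^3(2N_v)}{\sqrt{N_v}} .
\]
For a given $v$, the planned protocol attains this bound with $O(\log(2N_v))$ vectors per message.
\item[(b)] For every pattern, event $v$, and $d,B$ satisfying \eqref{eq:dim}, there is a loss such that every $B$-bit protocol has, for some distribution with $\sigma=0$,
\[
\E\,r(X_v)-r(x^\star)\ge c\,\frac{\beta G^2}{N_v\log^4(2N_v|V|)} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

When the losses share a minimiser, the minimax rate is thus $\widetilde\Theta(\beta G^2/N_v)$. We do not claim that the term in $\sigma$ is sharp on every pattern.

\subsection{Non-Smooth Losses}

For $L$-Lipschitz losses, epoch $J$ uses the step size $\eta=G/(20J^2L)$ and the Moreau envelope
\begin{equation}
\label{eq:moreau}
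f(x,z)=\min_{x'}\Big\{\ell(x',z)+\frac\beta2\|x'-x\|^2\Big\}
\end{equation}
with $\beta=(T-1)L/(25J^2G)$. Its gradient costs one proximal evaluation of a single loss, which has a closed form for the hinge loss with linear predictors.

\begin{theorem}[Test Error bounds for convex and Lipschitz losses]
\label{thm:lip}
Consider losses such that $\ell(\cdot,z)$ is convex and $L$-Lipschitz for every $z$, and distributions with $\|x^\star\|\le G$.
\begin{enumerate}
\item[(a)] On every single-pass pattern, the adaptive protocol yields, for every event $v$,
\[
\E\,r(X_v)-r(x^\star)\le C\,\frac{LG\log^3(2N_v)}{\sqrt{N_v}} .
\]
For a given $v$, the planned protocol attains this bound with $O(\log(2N_v))$ vectors per message.
\item[(b)] For every pattern, event $v$, and $d,B$ satisfying \eqref{eq:dim}, there is a loss such that every $B$-bit protocol has, for some distribution,
\[
\E\,r(X_v)-r(x^\star)\ge c\,\frac{LG}{\sqrt{N_v}\,\log^2(2N_v|V|)} .
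\]
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:upper} for (a) and Appendix~\ref{app:lower} for (b).
\end{proof}

Finding the minimax rate of an architecture is now a counting problem. We give three instances.

\begin{corollary}[Rates for three patterns]
\label{cor:table}
Let every event read $m$ fresh samples, and let $L=G=1$. In the setting of Theorem~\ref{thm:lip}, the following holds.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{p{6.9cm}|l|l}
Pattern and output event $v$ & $N_v$ & Minimax Test Error\\ \hline
Tree directed towards its root $v$, with $t$ events on its longest branch & $=mt$ & $\widetilde\Theta\big(\frac1{\sqrt{mt}}\big)$\\ \hline
$\sqrt n\times\sqrt n$ grid, with all edges directed towards the corner $v$ & $\in[nm/4,\,nm]$ & $\widetilde\Theta\big(\frac1{\sqrt{nm}}\big)$\\ \hline
Any connected dynamic network on $n$ agents, with $v$ in round $t$ & $\simeq m\min\{t^2,nt\}$ & $\widetilde\Theta\big(\frac1{t\sqrt m}+\frac1{\sqrt{nmt}}\big)$
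\end{tabular}
\end{center}
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

The first row says that no way of merging models up a tree improves, beyond logarithmic terms, on running SGD along one branch. A shortest-path spanning tree of the grid has the same size and depth as the grid, so the first two rows show that size and depth do not determine the rate.

The second row concerns the trade-off between communication and time raised by \citet{RR18}. Each agent transmits one message of logarithmically many vectors, and the sweep takes $2\sqrt n-1$ rounds. A return sweep gives the model to everyone. For comparison, suppose that the agents keep their datasets and communicate all-to-all for $t$ rounds. By \eqref{eq:depth} and Theorem~\ref{thm:lip}(b), the rate $\widetilde O(1/\sqrt{nm})$ still requires $t\ge\sqrt n$, up to logarithmic terms. In this sense the sparse protocol loses no time.

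The third row says that, with streaming data, connectivity in each round is all that matters. It includes intermittent communication, where all agents synchronise after every $m$ samples. For fixed local datasets it has the following consequence.

\begin{corollary}[Fixed datasets on unknown, changing networks]
\label{cor:dynamic}
Let each of $n$ agents own $m$ samples, in the setting of Theorem~\ref{thm:lip}. For every $t$ there is a protocol, depending neither on $n$ nor on the graphs, such that on every connected dynamic network each agent has, in round $t$, Test Error
\[
\widetilde O\Big(\frac{LG}{\sqrt{m\min\{t,n\}}}\Big).
\]
On a fixed path graph this is optimal up to logarithmic terms, even if samples are reused.
\end{corollary}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

For unrelated local objectives, the optimal number of gossip rounds to reach accuracy $\varepsilon$ on time-varying networks with condition number $\chi$ is of order $\chi LG/\varepsilon$ \citep{KBGF24}. This is $\chi\sqrt{nm}$ at the centralised accuracy, and $\chi$ can be of order $n^2$. Corollary~\ref{cor:dynamic} needs $n$ rounds for every $m$. It relies on independent and identically distributed data, and its messages are longer.

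\section{Network, Optimisation and Communication Bounds}
\label{sec:bounds}

This section states the lemmas behind the results of Section~\ref{sec:results}.

\subsection{Network Bounds}

The first lemma ties the effective sample size to the batches that a pattern can collect one after another. Part (a) serves the upper bounds, and part (b) the lower bounds.

\begin{lemma}[Batches in series]
\label{lem:series}
\leavevmode
\begin{enumerate}
\item[(a)] Let the pattern be single-pass, and let $k_1,\dots,k_S$ be positive integers with $4\sum_s\sqrt{k_s}\le\sqrt{N_v}$. Then the expanded pattern has intervals strictly in series before $v$ with $M(u_s,v_s)\ge k_s$ for all $s\in[S]$.
\item[(b)] If any pattern has intervals in series before $v$ with $M(u_s,v_s)\ge4^{\nu(s)}$ for all $s\in[S]$, then $S\le3\sqrt{N_v}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

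In a directed or changing network, the agents that hear a question may be unable to answer the agent that asked it. The next lemma shows that many answers must nevertheless meet somewhere.

\begin{lemma}[Large intervals in dynamic networks]
\label{lem:dynamic}
In a connected dynamic network on $n$ agents, let $k\ge1$, $q=\lceil\log_2(2n)\rceil$ and $R=\lceil2\sqrt k+4k/n\rceil$. For every event $w$ in a round $\tau>qR$, there are events $u\preceq u'\preceq w$ such that $u$ is in round $\tau-qR$ and $[u,u']$ contains at least $k$ events.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:network}.
\end{proof}

\subsection{Optimisation Bound}

\begin{lemma}[Progress in one epoch]
\label{lem:epoch}
Let $f(\cdot,z)$ be convex with $\beta$-Lipschitz gradient for every $z$, and suppose that $F:=\E f(\cdot,Z)$ satisfies $r-\delta\le F\le r$. Fix $x_0$, and let $\kappa^2=\E\|\nabla f(x_0,Z)\|^2<\infty$. If $\eta\beta\le(T-1)/(500J^4)$, then
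\[
\E\,r(\widehat x)-r(x^\star)\le\frac{r(x_0)-r(x^\star)}{16}+2\delta+\frac{G^2}{\eta(T-1)}+\frac{10\eta J^3\kappa^2}{T-1}.
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:epoch}.
\end{proof}

The unequal batch sizes matter. With $S$ batches of equal size $k$, the usual guarantee for accelerated mini-batch SGD on the Moreau envelope is $O(1/S+1/\sqrt{Sk})$ \citep{WWSMS18}. On the directed grid with $m=1$, collecting these batches in series requires $S\sqrt k=O(\sqrt n)$, so this guarantee is no better than order $n^{-1/3}$.

\subsection{Communication Bound}

Let $\pi_i:[b]^{i-1}\to[b]$, for $i\in[K]$, be independent uniformly random tables. They define a word $a_1\cdots a_K$ through $a_i=\pi_i(a_1\cdots a_{i-1})$. There are $K$ players, and player $i$ sees every table except $\pi_i$. In the order $1,\dots,K$, each player writes $A\ge1$ bits on a shared board. The last player then guesses $a_K$.

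\begin{lemma}[Pointer jumping, after \citealp{VW09}]
\label{lem:pointer}
If $b\ge100K^2A$, the guess is correct with probability at most $1/4$.
\end{lemma}
\begin{proof}
A proof of this version is given in Appendix~\ref{app:pointer}.
\end{proof}

\section{Conclusion}
\label{sec:conc}

We have shown that, for convex Lipschitz losses and for smooth losses with a common minimiser, a single-pass communication pattern is worth a definite number of samples. Up to logarithmic terms, this number gives the minimax rate at every event, and the rate can be attained without knowing the network. The best accuracy under a budget on time or transmissions, among single-pass patterns fixed in advance, is therefore found by maximising $N_v$ under that budget.

Three questions are not settled here. When samples are read repeatedly, our lower bounds hold, but we have not shown that they are attained on every pattern. For smooth losses without a common minimiser, our two bounds need not match. Finally, we do not know whether adaptation to an unknown pattern is possible with messages as short as those of the planned protocol.

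\appendix

\section{Proofs of Network Bounds}
\label{app:network}

We will use two estimates. Since at most $S/2^j$ integers in $[S]$ are divisible by $2^j$,
\begin{equation}
\label{eq:ruler}
\sum_{s=1}^S2^{\nu(s)}\le S\log_2(2S),\qquad\sum_{s=1}^S4^{\nu(s)}\le2S^2 .
\end{equation}
The \emph{mass} of a segment of a path is the value of $M$ at its two ends, and its \emph{cost} is the square root of its mass.

\begin{proof}[Proof of Lemma~\ref{lem:series}]
(a) Let $\gamma$ end at $v$ and satisfy $h(\gamma)=\sqrt{N_v}$, and let $\widetilde\gamma$ be its expansion. We first show that $h(\gamma)\le\sqrt3\,h(\widetilde\gamma)$.

Take an optimal partition of $\widetilde\gamma$. Call an event of $\gamma$ \emph{split} if its expansion meets more than one segment. Each segment consists of at most three pieces: part of a split event, a run of whole events, and part of another split event. The intervals spanned by these pieces are disjoint subsets of the interval spanned by the segment. By Cauchy--Schwarz, their costs sum to at most $\sqrt3$ times the cost of the segment. Now partition $\gamma$ into the runs of whole events and the individual split events. A run has the same mass in both patterns. A split event costs at most the sum of the costs of its parts, because the square root is subadditive. This proves the inequality.

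Next, walk along $\widetilde\gamma$ and cut off, for $s=1,2,\dots$, the shortest initial segment of the remaining path with mass at least $k_s$. If $S$ segments are obtained, their ends give the required intervals. Suppose instead that the procedure fails at some $s\le S$, so that the remainder is empty or has mass below $k_s$. Divide the $j$-th completed segment into its last event, which has mass at most one, and the rest, which is empty or has mass below $k_j$. The resulting partition gives $h(\widetilde\gamma)\le2\sum_{j\le S}\sqrt{k_j}$. Hence $\sqrt{N_v}\le2\sqrt3\sum_j\sqrt{k_j}$, contrary to the assumption.

(b) Choose an event $w_s\in[u_s,v_s]$ that reads a sample. Let $\gamma$ be a directed path through $u_1,w_1,v_1,\dots,u_S,w_S,v_S,v$, some of which may coincide. Consider a segment of $\gamma$ of mass $\mu$. The indices $s$ such that $w_s$ lies in the segment are consecutive, and if there are any, then $\mu\ge1$.

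For each of these indices other than the first and the last, $[u_s,v_s]$ is contained in the interval spanned by the segment, so $2^{\nu(s)}\le\sqrt\mu$. If $2^j\le\sqrt\mu<2^{j+1}$, none of these interior indices is a multiple of $2^{j+1}$, so there are at most $2\sqrt\mu-1$ of them. The segment thus accounts for at most $2\sqrt\mu+1\le3\sqrt\mu$ indices. Summing over an optimal partition gives $S\le3h(\gamma)\le3\sqrt{N_v}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dynamic}]
By strong connectivity and the memory edges, an event has at least $\min\{\rho+1,n\}$ ancestors exactly $\rho$ rounds earlier. It therefore has at least $R\min\{R,n\}/2\ge2k$ ancestors in the preceding $R$ rounds.

Let $\tau_0=\tau-qR$. For an event $u'$ in round $\tau_0$ or later, let $\varphi(u')\in[n]$ be the number of events $u\preceq u'$ in round $\tau_0$. Suppose that the lemma fails. For each such $u'\preceq w$, double counting gives
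\[
\sum_{\substack{w'\preceq u'\\ \text{in round }\ge\tau_0}}\varphi(w')=\sum_{\substack{u\preceq u'\\ \text{in round }\tau_0}}\big|[u,u']\big|<k\,\varphi(u').
\]
If $u'$ is in round $\tau_0+R$ or later, one of its ancestors $w'$ in the preceding $R$ rounds must then satisfy $\varphi(w')<\varphi(u')/2$. Starting from $w$, we can apply this step $q$ times. We reach an event with $\varphi<n2^{-q}<1$, which is impossible.
\end{proof}

\section{Proof of the Optimisation Bound}
\label{app:epoch}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
Sums over $s$ run from $1$ to $T-1$ unless stated otherwise. All iterates are square integrable, because $\kappa<\infty$ and the gradients are Lipschitz. Define
\[
D(x',x)=F(x')-F(x)-\langle\nabla F(x),x'-x\rangle,\qquad
\mathcal D=\sum_s\sum_{j=0}^{\nu(s)}D(x_{s-2^j},x_s),\qquad
\mathcal G=\sum_I\|g(I)\|^2,
\]
where the last sum is over all blocks, including singletons. Update \eqref{eq:x} will produce a negative multiple of $\mathcal D$, and update \eqref{eq:y} a negative multiple of $\mathcal G$. These two terms absorb the errors of the gradient estimator.

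For a convex function with $\beta$-Lipschitz gradient, the squared difference of the gradients at two points is at most $2\beta$ times the Bregman divergence \citep[Theorem 2.1.5]{Nes04}. Applying this to each $f(\cdot,z)$ gives, for fixed $x,x'$,
\begin{equation}
\label{eq:coco}
\|\nabla F(x)-\nabla F(x')\|^2\le\E\|\nabla f(x,Z)-\nabla f(x',Z)\|^2\le2\beta D(x',x).
\end{equation}

\medskip\noindent\textbf{Gradient errors.} Let $e_s=g_s-\nabla F(x_s)$, $\xi_0=e_0$, and $\xi_a=e_a-e_{a^-}$ for $a\ge1$. Since $x_a$ is determined before $\mathcal B_a$ is drawn, $\xi_a$ has mean zero given the earlier batches. Let $I_a$ be the block $\{a,\dots,a+2^{\nu(a)}-1\}$. The indices $a$ with $s\in I_a$ are exactly $s,s^-,(s^-)^-,\dots,0$. There are at most $J+1$ of them, and
\[
e_s=\sum_{a:\,s\in I_a}\xi_a .
\]
Put $\mathcal X=\sum_{a=0}^{T-1}4^{\nu(a)}\E\|\xi_a\|^2$. Batch $\mathcal B_a$ has $4^{\nu(a)}$ independent samples. So the term $a=0$ is at most $\kappa^2$, and by \eqref{eq:coco} each other term is at most $2\beta\,\E D(x_{a^-},x_a)$. Together with the orthogonality of martingale differences, this gives
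\begin{equation}
\label{eq:var}
\sum_{s=0}^{T-1}\E\|e_s\|^2=\sum_{a=0}^{T-1}2^{\nu(a)}\E\|\xi_a\|^2\le\mathcal X\le\kappa^2+2\beta\,\E\mathcal D .
\end{equation}

\medskip\noindent\textbf{Averaging term.} Let $\Delta_s=F(x_s)-r(x^\star)+\delta$, which is non-negative. By \eqref{eq:x},
\[
y_s-x^\star=x_s-x^\star+W\sum_{j=0}^{\nu(s)}(x_s-x_{s-2^j}).
\]
Convexity and $F(x^\star)\le r(x^\star)$ then yield
\[
\langle\nabla F(x_s),y_s-x^\star\rangle\ge\Delta_s-\delta+W\sum_{j=0}^{\nu(s)}\big(\Delta_s-\Delta_{s-2^j}+D(x_{s-2^j},x_s)\big).
\]
For each $j\in\{0,\dots,J-1\}$, the differences telescope over the multiples of $2^j$ to $\Delta_{T-2^j}-\Delta_0\ge-\Delta_0$. Therefore
\begin{equation}
\label{eq:avg}
\sum_s\Delta_s+W\mathcal D\le(T-1)\delta+JW\Delta_0+\sum_s\langle\nabla F(x_s),y_s-x^\star\rangle .
\end{equation}

\medskip\noindent\textbf{Momentum term.} Let $\omega_s=\sum_{I\in\mathcal P(s)}(J-\log_2|I|)g(I)$. By \eqref{eq:y},
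\begin{equation}
\label{eq:split}
\langle\nabla F(x_s),y_s-x^\star\rangle=-4\eta J\langle\nabla F(x_s),g_{s-1}\rangle-\langle g_s,\eta\omega_s+x^\star\rangle+\langle e_s,\eta\omega_s+x^\star\rangle .
\end{equation}
For the first term, \eqref{eq:coco} gives
\begin{align*}
2\langle\nabla F(x_s),g_{s-1}\rangle&\ge\|\nabla F(x_s)\|^2-\|\nabla F(x_s)-g_{s-1}\|^2\\
&\ge\tfrac12\|g_s\|^2-\|e_s\|^2-2\|e_{s-1}\|^2-4\beta D(x_{s-1},x_s).
\end{align*}
For the second term, consider the block of size $2^j$ that contains $s$. Its elements below $s$ form the union of the members of $\mathcal P(s)$ of size less than $2^j$. Hence
\[
\omega_s=\sum_{I\ni s,\ |I|\ge2}\ \sum_{i\in I,\ 1\le i<s}g_i,
\qquad\text{and so}\qquad
\sum_s\langle g_s,\omega_s\rangle=\frac12\sum_{|I|\ge2}\|g(I)\|^2-\frac J2\sum_s\|g_s\|^2 .
\]
Also, $-\sum_s\langle g_s,x^\star\rangle=-\langle g(I_0),x^\star\rangle\le\frac\eta4\mathcal G+G^2/\eta$. When we sum \eqref{eq:split}, the singleton terms $\|g_s\|^2$ receive the total coefficient $-\eta J/2\le-\eta/2$ from the two displays above. We obtain
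\begin{equation}
\label{eq:mom}
\sum_s\langle\nabla F(x_s),y_s-x^\star\rangle\le\frac{G^2}\eta-\frac\eta4\mathcal G+6\eta J\sum_{s=0}^{T-1}\|e_s\|^2+8\eta J\beta\mathcal D+\sum_s\langle e_s,\eta\omega_s+x^\star\rangle .
\end{equation}

\medskip\noindent\textbf{Correlation term.} We have $\E\langle e_s,x^\star\rangle=0$. Fix $a$ and $s\in I_a$. Each $I\in\mathcal P(s)$ either lies entirely below $a$, in which case $\E\langle\xi_a,g(I)\rangle=0$, or is contained in $I_a$. A block $I$ belongs to $\mathcal P(s)$ for at most $|I|$ values of $s$. Thus
\begin{align*}
\sum_s\E\langle e_s,\omega_s\rangle&\le\sum_{a=0}^{T-1}\sum_{I\subseteq I_a}J|I|\,\E\big[\|\xi_a\|\,\|g(I)\|\big]\\
&\le\sum_{a=0}^{T-1}\sum_{I\subseteq I_a}\Big(\frac{\E\|g(I)\|^2}{8J}+2J^3|I|^2\,\E\|\xi_a\|^2\Big)\le\frac14\E\mathcal G+4J^3\mathcal X .
\end{align*}
The last step uses that a block is contained in at most $J+1\le2J$ of the $I_a$, and that $\sum_{I\subseteq I_a}|I|^2\le2\cdot4^{\nu(a)}$.

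\medskip\noindent\textbf{Combining the terms.} By the last display and \eqref{eq:var}, the expectation of \eqref{eq:mom} is at most
\[
\frac{G^2}\eta+10\eta J^3\mathcal X+8\eta J\beta\,\E\mathcal D\le\frac{G^2}\eta+10\eta J^3\kappa^2+28\eta J^3\beta\,\E\mathcal D .
\]
The step size condition gives $28\eta J^3\beta\le W$, so the last term is absorbed by the left side of \eqref{eq:avg}. Divide by $T-1$. The lemma follows from $JW=(T-1)/16$, from $\Delta_0\le r(x_0)-r(x^\star)+\delta$, and from $r(\widehat x)-r(x^\star)\le F(\widehat x)+\delta-r(x^\star)\le\frac1{T-1}\sum_s\Delta_s$.
\end{proof}

\section{Proofs of Test Error Upper Bounds}

\subsection{Proof of Theorems~\ref{thm:smooth}(a) and~\ref{thm:lip}(a)}
\label{app:upper}

Let $\varepsilon_J$ be the Test Error of the sequential algorithm after $J$ epochs. We apply Lemma~\ref{lem:epoch} conditionally on the starting point of each epoch, and use $T-1\ge2^{J-1}$.

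\paragraph{Smooth losses.} Here $\delta=0$. Since $\nabla r(x^\star)=0$, inequality \eqref{eq:coco} gives $\kappa^2\le2\sigma^2+4\beta(r(x_0)-r(x^\star))$. As $\frac1{16}+\frac{40}{500}\le\frac16$, the choice of $\eta$ yields
\[
\varepsilon_J\le\frac{\varepsilon_{J-1}}6+a_J,\qquad a_J:=2000J^4\,4^{-J}\beta G^2+42J^2\,2^{-J}\sigma G .
\]
We have $\varepsilon_0\le\beta G^2/2$ and $a_{J-1}\le4a_J$, so induction gives $\varepsilon_J\le3a_J$ for $J\ge1$.

\paragraph{Lipschitz losses.} The envelope \eqref{eq:moreau} is convex and $L$-Lipschitz, has $\beta$-Lipschitz gradient, and satisfies
\begin{equation}
\label{eq:env}
\ell-\frac{L^2}{2\beta}\le f\le\ell
\end{equation}
\citep[Chapters 6 and 10]{Beck17}. So $\kappa\le L$ and we may take $\delta=L^2/(2\beta)$. This yields
\[
\varepsilon_J\le\frac{\varepsilon_{J-1}}{16}+\Big(25+20+\frac12\Big)\frac{J^2LG}{T-1}\le\frac{\varepsilon_{J-1}}{16}+92J^2\,2^{-J}LG .
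\]
Since $\varepsilon_0\le LG$, induction gives $\varepsilon_J\le110J^2\,2^{-J}LG$ for $J\ge1$.

\paragraph{Planned protocol.} The square roots of the batch sizes of epoch $J$ sum to $(J+2)2^{J-1}$, so those of the first $J$ epochs sum to at most $(J+2)2^J$. Let $J_\star$ be the largest $J\ge1$ with $4(J+2)2^J\le\sqrt{N_v}$, or zero if there is none. Then
\[
J_\star\le\log_2N_v,\qquad2^{-J_\star}\le\frac{8(J_\star+3)}{\sqrt{N_v}} .
\]
Lemma~\ref{lem:series}(a) provides intervals $[u_s,v_s]$, $s\in[S]$, strictly in series before $v$, for all batches of the first $J_\star$ epochs. They are disjoint, so the batches are independent, and the planned protocol has Test Error $\varepsilon_{J_\star}$. Substituting the last display into the bounds on $\varepsilon_{J_\star}$ proves both claims.

\paragraph{Adaptive protocol.} All choices among candidates and samples depend only on the labelled pattern. By induction, the state of an event $u$ depends only on samples at events $w\preceq u$. A batch that advances this state uses samples at events $w\succ u$, which are fresh. Hence the state of $u$ has the law of the state of the sequential algorithm after a deterministic number $\lambda(u)$ of batches. By construction, $\lambda$ is non-decreasing along $\preceq$.

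Take the intervals above and set $v_0=\bot$. We claim that $\lambda(v_s)\ge s$ for all $s$. Assume $\lambda(v_{s-1})\ge s-1$. If the inequality is strict, the claim follows by monotonicity. Otherwise the next batch of the state of $v_{s-1}$ has size $k_s$. The events $w$ with $v_{s-1}\prec w\preceq v_s$ include $[u_s,v_s]$, so they hold at least $k_s$ samples, and $v_s$ has a candidate with $s$ completed batches.

It follows that $v$ completes some number $J\ge J_\star$ of epochs. For such $J$, the bounds on $\varepsilon_J$ exceed those on $\varepsilon_{J_\star}$ by at most an absolute factor. \qed

\subsection{Proof of Corollaries~\ref{cor:table} and~\ref{cor:dynamic}}
\label{app:cor}

\paragraph{Trees.} Every interval is a path, so a segment with $p$ events costs $\sqrt{mp}$. By subadditivity, the partition into one segment is optimal, and $N_v=mt$.

\paragraph{Grid.} Take the path from the opposite corner to $v$ that alternates horizontal and vertical steps. It has $2\sqrt n-1$ events. A segment with $p$ events spans a rectangle of $\lceil p/2\rceil(\lfloor p/2\rfloor+1)\ge p^2/4$ events, so it costs at least $p\sqrt m/2$. Every partition therefore costs at least $\sqrt{nm}/2$. The bound $N_v\le nm$ is the total sample count.

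\paragraph{Dynamic networks.} The bound $N_v\le m\min\{t^2,nt\}$ follows from \eqref{eq:depth} and the total sample count. For the converse, fix $\mu\ge1$. Apply Lemma~\ref{lem:dynamic} with $k=\mu4^{\nu(s)}$ for $s=S,S-1,\dots,1$, starting at $v$ and continuing each time from the left end of the interval just found. By \eqref{eq:ruler}, this goes back at most
\[
q\big(3\sqrt\mu\,S\log_2(2S)+8\mu S^2/n\big)
\]
rounds, which is less than $t$ for
\begin{equation}
\label{eq:S}
S=\Big\lfloor\frac{c\min\{t,\sqrt{nt}\}}{\sqrt\mu\,\log^2(2nt)}\Big\rfloor
\end{equation}
with $c$ small enough. We obtain $S$ intervals in series before $v$, of which the $s$-th has at least $\mu4^{\nu(s)}$ events.

Take $\mu=1$ and one sample per event. Then Lemma~\ref{lem:series}(b) gives $\sqrt{N_v}\ge\max\{1,S/3\}$. Giving $m$ samples to every event multiplies $N_v$ by $m$. With Theorem~\ref{thm:lip}, this proves Corollary~\ref{cor:table}.

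\paragraph{Fixed datasets.} Each agent assigns its samples to rounds, and then runs the adaptive protocol. If $m\ge t$, it uses $\lfloor m/t\rfloor$ samples per round, and Corollary~\ref{cor:table} gives $N_v\simeq m\min\{t,n\}$.

If $m<t$, it assigns each sample independently to a uniformly random round. For the analysis, take $\mu=16(t/m)\ln(2nm)$ in \eqref{eq:S}, so that $S\le\sqrt{nm}$ and $S+1\simeq\sqrt{m\min\{t,n\}}$. The number of samples assigned to the $s$-th interval is a sum of independent indicators with mean at least $16\cdot4^{\nu(s)}\ln(2nm)$. By the Chernoff bound, it is below $4^{\nu(s)}$ with probability at most $(2nm)^{-2}$. Lemma~\ref{lem:series}(b) now gives $\sqrt{N_v}\ge S/3$, except with probability at most $1/(nm)$. For every assignment the Test Error is at most $\max_J\varepsilon_J\le CLG$. The upper bound follows from Theorem~\ref{thm:lip}(a).

On a fixed path graph, at most $m\min\{2t,n\}$ samples are read by the events $w\preceq v$, whether or not samples are reused. Theorem~\ref{thm:lip}(b) gives optimality. \qed

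\section{Proofs of Test Error Lower Bounds}

\subsection{Proof of Lemma~\ref{lem:pointer}}
\label{app:pointer}

We follow the argument of \citet{VW09}, using an exponential moment. We may assume that the players are deterministic. Let $q=10KA$ and $\rho=\exp(A/q+q/b)$. Consider $\mu$ independent instances with $k$ levels each. Player $i$ sees all tables except those of level $i$ and writes $A\mu$ bits. The last player guesses the last letter of each instance. Let $Y$ be the number of correct guesses. We show by induction on $k$ that, for all $\mu$,
\begin{equation}
\label{eq:moment}
\E\,2^Y\le\rho^{k\mu}.
\end{equation}
For $k=K$ and $\mu=1$, this bounds the success probability by $e^{1/5}-1<1/4$.

If $k=1$, the only player sees nothing, so $\E\,2^Y=(1+1/b)^\mu\le\rho^\mu$.

Let $k\ge2$. Write $\mathbf a\in[b]^\mu$ for the first letters, and $\Theta$ for all other tables. Then $\Theta$ consists of $b\mu$ independent instances with $k-1$ levels, one for each original instance and each possible first letter. The first message is a function of $\Theta$ alone. Let $Y(\mathbf a,\Theta,\omega)$ be the number of correct guesses when that message is replaced by the string $\omega$. For independent copies $\mathbf a^1,\dots,\mathbf a^q$ of $\mathbf a$, Jensen's inequality gives
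\[
(\E\,2^Y)^q\le\E\big[\E[2^Y|\Theta]^q\big]\le\sum_{\omega\in\{0,1\}^{A\mu}}\E\,2^{\sum_{l=1}^qY(\mathbf a^l,\Theta,\omega)} .
\]
Fix $\omega$ and $\mathbf a^1,\dots,\mathbf a^q$. Call a pair $(l,j)\in[q]\times[\mu]$ \emph{repeated} if $\mathbf a^l_j=\mathbf a^{l'}_j$ for some $l'<l$, and let $Y'$ count the repeated pairs. The other pairs select distinct instances in $\Theta$.

Condition on the unselected instances. Players $2,\dots,k$, running their $q$ executions side by side, form a strategy for the selected instances with $Aq\mu$ bits each. Add independent dummy instances to bring the total to $q\mu$, which cannot decrease the number of correct guesses. By induction, the conditional expectation of $2^{\sum_lY(\mathbf a^l,\Theta,\omega)}$ is at most $2^{Y'}\rho^{(k-1)q\mu}$.

Given the earlier pairs, each pair is repeated with probability at most $q/b$. So $\E\,2^{Y'}\le(1+q/b)^{q\mu}$, and
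\[
(\E\,2^Y)^q\le2^{A\mu}(1+q/b)^{q\mu}\rho^{(k-1)q\mu}\le\rho^{kq\mu}.
\]
This proves \eqref{eq:moment}. \qed

\subsection{Proof of Theorems~\ref{thm:smooth}(b) and~\ref{thm:lip}(b)}
\label{app:lower}

The hard instance contains many independent pointer-jumping problems, which we call \emph{chains}. Each sample reveals a random selection of their tables. A good model must identify the word of most chains, while the pattern is unlikely to supply the tables of a given chain in the right order.

\paragraph{Parameters.} Set
\[
S=\lfloor3\sqrt{N_v}\rfloor+1,\qquad Q=\lceil\log_2(4S|V|^2)\rceil,\qquad K=QS .
\]
Divide the levels $i\in[K]$ into $S$ consecutive groups of size $Q$. For $i$ in group $s$, let $h_i=2^{\nu(s)}$, and put $h_{K+1}=0$. By \eqref{eq:ruler},
\begin{equation}
\label{eq:Lambda}
\Lambda:=\sum_{i=1}^Kh_i\le QS\log_2(2S)\le C\sqrt{N_v}\log^2(2N_v|V|).
\end{equation}
The number of chains is $U=2\max_ih_i^2\le2S^2$. Let $b$ be the least power of two with $\sqrt b\ge200K^2|V|B$, and let $A=|V|B+\log_2b$. Since $\log_2b\le\sqrt b$, we have $b\ge100K^2A$.

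Let $\zeta=1/(16K)$ and $d_0=2048K^3\log_2b$. There are at most $2b^K$ words $\alpha$ over $[b]$ of length at most $K$. By Hoeffding's inequality and a union bound for random sign vectors, there are unit vectors $\chi_\alpha\in\R^{d_0}$ with $|\langle\chi_\alpha,\chi_{\alpha'}\rangle|\le\zeta$ whenever $\alpha\ne\alpha'$.

By \eqref{eq:dim}, we have $d\ge UKd_0$. Ignoring the surplus coordinates, write $x=(x_{j,i})_{j\in[U],\,i\in[K]}$ with $x_{j,i}\in\R^{d_0}$. Define the rescaled variables
\[
y_{j,0}=\chi_\emptyset,\qquad y_{j,i}=\frac1G\sqrt{\frac{2U\Lambda}{h_i+h_{i+1}}}\;x_{j,i}\quad(i\in[K]).
\]

\paragraph{Loss and distribution.} The distribution is indexed by tables $\pi_{j,i}:[b]^{i-1}\to[b]$. For each level $i$, fix a partition of $[U]$ into $2h_i^2$ classes of equal size. A sample $z$ consists of one class $\mathcal C_i$ for each level, chosen uniformly and independently, together with the tables $\pi_{j,i}$ for $j\in\mathcal C_i$. Writing $\alpha a$ for the word $\alpha$ followed by the letter $a$, define
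\begin{align*}
\psi_{j,i}(x)&=\max_{\alpha\in[b]^{i-1}}\big(\langle\chi_\alpha,y_{j,i-1}\rangle-\langle\chi_{\alpha\pi_{j,i}(\alpha)},y_{j,i}\rangle-2\zeta\big)_++\mathbf 1_{\{i=K\}}\big(\|y_{j,K}\|-1\big)_+,\\
\ell(x,z)&=\theta\sum_{i=1}^K\sum_{j\in\mathcal C_i}2h_i^2\,\psi_{j,i}(x),\qquad\theta=\frac{LG}{6U\Lambda}.
\end{align*}
The loss is convex and non-negative, and it involves only the tables contained in $z$. Its Test Risk is $r=\theta\sum_{j,i}\psi_{j,i}$.

To check the Lipschitz constant, let $\delta_{j,i}=\|x_{j,i}-x'_{j,i}\|$ and $\delta_{j,0}=0$. Then
\[
|\psi_{j,i}(x)-\psi_{j,i}(x')|\le\frac1G\sqrt{\frac{2U\Lambda}{h_i}}\,(\delta_{j,i-1}+2\delta_{j,i}),
\qquad
\sum_{j,i}(\delta_{j,i-1}+2\delta_{j,i})^2\le9\|x-x'\|^2 .
\]
As $|\mathcal C_i|=U/(2h_i^2)$, Cauchy--Schwarz gives
\[
|\ell(x,z)-\ell(x',z)|\le3\theta\|x-x'\|\Big(\sum_i\frac U{2h_i^2}\cdot4h_i^4\cdot\frac{2U\Lambda}{h_iG^2}\Big)^{1/2}=L\|x-x'\| .
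\]

Let $\alpha_{j,i}$ be the prefix of length $i$ of the word defined by the tables of chain $j$. Define $x^\star$ by $y_{j,i}=\chi_{\alpha_{j,i}}$. Then $\|x^\star\|^2=G^2\sum_i(h_i+h_{i+1})/(2\Lambda)\le G^2$. Every $\psi_{j,i}$ vanishes at $x^\star$, since the two inner products both equal one for $\alpha=\alpha_{j,i-1}$, and are both at most $\zeta$ in absolute value otherwise. So $\ell(x^\star,Z)=0$ almost surely, and $x^\star$ minimises $r$.

\paragraph{Decoding.} Given $x$, let $\bar y_j$ be the projection of $y_{j,K}$ on the unit ball. Let $\widehat\alpha_j(x)$ be the first maximiser of $\langle\chi_\alpha,\bar y_j\rangle$ over $\alpha\in[b]^K$. Taking $\alpha=\alpha_{j,i-1}$ in each $\psi_{j,i}$ and telescoping, we get
\[
\sum_i\psi_{j,i}(x)\ge1-2K\zeta-\langle\chi_{\alpha_{j,K}},y_{j,K}\rangle+(\|y_{j,K}\|-1)_+\ge\frac78-\langle\chi_{\alpha_{j,K}},\bar y_j\rangle .
\]
If $\widehat\alpha_j(x)\ne\alpha_{j,K}$, the last inner product is at most $\frac12\|\chi_{\alpha_{j,K}}+\chi_{\widehat\alpha_j(x)}\|\le\frac12\sqrt{2+2\zeta}\le\frac34$. Hence
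\begin{equation}
\label{eq:decode}
r(x)\ge\frac\theta8\,\big|\{j\in[U]:\widehat\alpha_j(x)\ne\alpha_{j,K}\}\big| .
\end{equation}
Now draw all tables independently and uniformly, and fix a $B$-bit protocol and a chain $j$. We show that $\widehat\alpha_j(X_v)=\alpha_{j,K}$ with probability at most $1/2$.

\paragraph{The tables rarely arrive in order.} Say that an event \emph{holds} level $i$ if it reads a sample with $j\in\mathcal C_i$. Let $\phi(w)$ be the largest $i\in\{0,\dots,K\}$ for which there are events $w_1\preceq\dots\preceq w_i\preceq w$ with $w_l$ holding level $l$ for every $l\le i$. The function $\phi$ depends only on the classes of the samples, and it is non-decreasing along $\preceq$. If $\phi(w)<K$, then $w$ does not hold level $\phi(w)+1$.

Suppose that $\phi(v)=K$. The intervals $[w_{(s-1)Q+1},w_{sQ}]$, for $s\in[S]$, are in series before $v$. Since $S>3\sqrt{N_v}$, Lemma~\ref{lem:series}(b) shows that for some $s$ the $s$-th interval reads fewer than $4^{\nu(s)}$ samples. Yet all $Q$ levels of group $s$ are held in this interval.

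For a fixed $s$ and a fixed interval with fewer than $4^{\nu(s)}$ samples, each level of group $s$ is held with probability at most $1/2$, independently across levels. A union bound over $s$ and the two ends of the interval gives
\[
\mathbf P(\phi(v)=K)\le S|V|^22^{-Q}\le\tfrac14 .
\]

\paragraph{Reduction to pointer jumping.} Condition on the classes of all samples, on the tables of all other chains, and on the random seed. Suppose that $\phi(v)<K$. The tables of chain $j$ are still independent and uniform.

Let player $i$ simulate, in topological order, the events $w\preceq v$ with $\phi(w)=i-1$, and write their messages on the board. None of these events holds level $i$, so the player knows their samples. Their in-neighbours have $\phi\le i-1$, so the incoming messages are available. Player $\phi(v)+1$ also computes $X_v$ and writes the last letter of $\widehat\alpha_j(X_v)$, which the last player uses as the guess.

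Each player writes at most $A$ bits. By Lemma~\ref{lem:pointer}, the guess is correct with conditional probability at most $1/4$. Altogether, $\mathbf P(\widehat\alpha_j(X_v)=\alpha_{j,K})\le1/2$.

\paragraph{Conclusion of the proof.} By \eqref{eq:decode}, the Test Error averaged over the tables is at least
\[
\frac{\theta U}{16}=\frac{LG}{96\Lambda}.
\]
Some choice of tables attains at least this value. With \eqref{eq:Lambda}, this proves Theorem~\ref{thm:lip}(b).

For Theorem~\ref{thm:smooth}(b), take $L=\beta G/(96\Lambda)$ in the construction, and replace $\ell$ by its Moreau envelope \eqref{eq:moreau} with parameter $\beta$. The new loss is convex and non-negative, has $\beta$-Lipschitz gradient, and vanishes almost surely at $x^\star$. Hence $\sigma=0$. The samples are unchanged, so a protocol for the new loss is also a protocol for the old one. By \eqref{eq:env}, for some choice of tables its Test Error is at least
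\[
\frac{LG}{96\Lambda}-\frac{L^2}{2\beta}=\frac{\beta G^2}{2\,(96\Lambda)^2},
\]
and \eqref{eq:Lambda} completes the proof. \qed

\begin{thebibliography}{99}

\bibitem[Allen-Zhu(2017)]{AZ17}
Z.~Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In \emph{STOC}, 2017.

\bibitem[Arjevani and Shamir(2015)]{AS15}
Y.~Arjevani and O.~Shamir. Communication complexity of distributed convex learning and optimization. In \emph{NeurIPS}, 2015.

\bibitem[Asi et~al.(2021)]{AFKT21}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar. Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.

\bibitem[Beck(2017)]{Beck17}
A.~Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem[Cutkosky(2019)]{Cut19}
A.~Cutkosky. Anytime online-to-batch, optimism and acceleration. In \emph{ICML}, 2019.

\bibitem[Feldman(2016)]{Fel16}
V.~Feldman. Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NeurIPS}, 2016.

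\bibitem[Joulani et~al.(2020)]{JRGS20}
P.~Joulani, A.~Raj, A.~Gy\"orgy, and C.~Szepesv\'ari. A simpler approach to accelerated optimization: Iterative averaging meets optimism. In \emph{ICML}, 2020.

\bibitem[Kluger et~al.(2026)]{KAK26}
N.~Kluger, A.~Attia, and T.~Koren. Near-optimal decentralized stochastic convex optimization over networks. arXiv:2606.04757, 2026.

\bibitem[Kovalev et~al.(2024)]{KBGF24}
D.~Kovalev, E.~Borodich, A.~Gasnikov, and D.~Feoktistov. Lower bounds and optimal algorithms for non-smooth convex decentralized optimization over time-varying networks. In \emph{NeurIPS}, 2024.

\bibitem[Kuhn et~al.(2010)]{KLO10}
F.~Kuhn, N.~Lynch, and R.~Oshman. Distributed computation in dynamic networks. In \emph{STOC}, 2010.

\bibitem[Le~Bars et~al.(2024)]{LB24}
B.~Le~Bars, A.~Bellet, M.~Tommasi, K.~Scaman, and G.~Neglia. Improved stability and generalization guarantees of the decentralized SGD algorithm. In \emph{ICML}, 2024.

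\bibitem[Lee et~al.(2015)]{LLMY15}
J.~D. Lee, Q.~Lin, T.~Ma, and T.~Yang. Distributed stochastic variance reduced gradient methods and a lower bound for communication complexity. arXiv:1507.07595, 2015.

\bibitem[Nesterov(2004)]{Nes04}
Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization: A Basic Course}. Kluwer, 2004.

\bibitem[Richards and Rebeschini(2018)]{RR18}
D.~Richards and P.~Rebeschini. Graph-dependent implicit regularisation for distributed stochastic subgradient descent. arXiv:1809.06958, 2018.

\bibitem[Richards and Rebeschini(2019)]{RR19}
D.~Richards and P.~Rebeschini. Optimal statistical rates for decentralised non-parametric regression with linear speed-up. In \emph{NeurIPS}, 2019.

\bibitem[Scaman et~al.(2018)]{Scaman18}
K.~Scaman, F.~Bach, S.~Bubeck, Y.~T. Lee, and L.~Massouli\'e. Optimal algorithms for non-smooth distributed optimization in networks. In \emph{NeurIPS}, 2018.

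\bibitem[Takezawa et~al.(2026)]{TKS26}
Y.~Takezawa, A.~Koloskova, and S.~U. Stich. Improved convergence analysis of topology dependence in decentralized SGD. arXiv:2606.09154, 2026.

\bibitem[Tyurin and Richt\'arik(2024)]{TR24}
A.~Tyurin and P.~Richt\'arik. On the optimal time complexities in decentralized stochastic asynchronous optimization. In \emph{NeurIPS}, 2024.

\bibitem[Viola and Wigderson(2009)]{VW09}
E.~Viola and A.~Wigderson. One-way multiparty communication lower bound for pointer jumping with applications. \emph{Combinatorica}, 29(6):719--743, 2009.

\bibitem[Vogels et~al.(2022)]{VHJ22}
T.~Vogels, H.~Hendrikx, and M.~Jaggi. Beyond spectral gap: The role of the topology in decentralized learning. In \emph{NeurIPS}, 2022.

\bibitem[Woodworth et~al.(2018)]{WWSMS18}
B.~Woodworth, J.~Wang, A.~Smith, B.~McMahan, and N.~Srebro. Graph oracle models, lower bounds, and gaps for parallel stochastic optimization. In \emph{NeurIPS}, 2018.

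\bibitem[Woodworth et~al.(2021)]{WBSS21}
B.~Woodworth, B.~Bullins, O.~Shamir, and N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. In \emph{COLT}, 2021.

\bibitem[Zhang et~al.(2013)]{ZDW13}
Y.~Zhang, J.~C. Duchi, and M.~J. Wainwright. Communication-efficient algorithms for statistical optimization. \emph{Journal of Machine Learning Research}, 14:3321--3363, 2013.

\bibitem[Zhou et~al.(2018)]{ZXG18}
D.~Zhou, P.~Xu, and Q.~Gu. Stochastic nested variance reduction for nonconvex optimization. In \emph{NeurIPS}, 2018.

\end{thebibliography}
\end{document}
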